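# Softmax Policy Iteration for Average Reward MDPs: Performance Bounds That Are a Tower in the Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The softmax update chooses the next policy in proportion to $e^{\beta Q}$, where $Q$ estimates the relative value function of the current policy to accuracy $\delta$. In average-reward MDPs, its known performance bound is inversely proportional to the smallest stationary probability, and is therefore vacuous on large state spaces. We ask whether the mixing time $\tau$ can replace this quantity. It can, and the price is a tower of exponentials. With $\beta=1/\delta$, every iterate after the first $\lceil 1/\delta\rceil$ loses at most $K\delta$, where $K$ depends only on $\tau$ and the number of actions. No such bound holds for the greedy or $\varepsilon$-greedy update. Our constant $K$ is a tower of height $O(\tau\log\tau)$, and height $\Omega(\tau)$ is necessary however $\beta$ is tuned. Moreover, for every large $\beta$ there is a two-action MDP with $O(\log^*\beta)$ states and mixing time $O(\log^*\beta)$ on which the softmax update, with exact evaluation and a uniform initial policy, loses a constant forever.

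## 1 Introduction

Policy improvement rules in reinforcement learning (RL) are of two kinds. Mirror descent responds to the sum of all past value estimates. The greedy, $\varepsilon$-greedy and softmax (Boltzmann) rules are memoryless: they respond only to the latest estimate. Murthy, Moharrami and Srikant [MMS23] analyzed all of these rules for average-reward Markov decision processes (MDPs) by treating them as approximate policy iteration. For the softmax rule with inverse temperature $\beta$ and evaluation error $\delta$, their Corollary 4.4 gives

$$
\limsup_{k\to\infty}\,(J^*-J_{\mu_k})\le \frac1\gamma\left((1+\gamma)\frac{\log|\mathcal A|}{\beta}+2\delta\right),\tag{1}
$$

where $\gamma$ is the smallest stationary probability of a state-action pair along the run.

Consider (1) on a family of MDPs in which every policy mixes within ten steps. Since $\gamma\le 1/(|\mathcal S||\mathcal A|)$, the bound diverges as the state space grows. It also diverges if a single state becomes rare. Mirror descent does have guarantees in terms of mixing coefficients [AY+19, LYAS21], and [MMS23, Section 4.2] asks whether that analysis extends to other algorithms. This suggests a question about the algorithm itself:

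*If every policy mixes in $\tau$ steps, is the loss of the softmax update bounded by a multiple of its temperature and evaluation error, uniformly over all MDPs? If so, how does the multiple grow with $\tau$?*

We show that the multiple is finite when the temperature is at least of the order of the evaluation error, and that it is not an elementary function of $\tau$.

### 1.1 Contributions

- We prove a finite-time, last-iterate bound for the softmax update in which the MDP enters only through $\tau$ and $|\mathcal A|$ (Theorem 3.3). It requires no irreducibility, no common recurrent state and no distribution mismatch coefficient. The constant is a tower of height $O(\tau\log\tau)$.
- We show that a tower is necessary, even with exact evaluation, two actions, positive transition probabilities and a uniform initial policy (Theorem 3.4). No choice of temperature brings the height below $\Omega(\tau)$ (Corollary 4.2).
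- We show that a single exponential suffices under the one-step contraction assumption used for mirror descent in [LYAS21] (Theorem 4.4). Thus two common ways of assuming fast mixing have very different consequences.

A small example (Proposition 4.3) shows that $\varepsilon$-greedy loses $\Omega(\sqrt\delta)$ in the worst case at $\tau=2$, for every $\varepsilon$. Theorem 3.3 therefore cannot follow from an analysis that uses only the near-greediness of the update.

### 1.2 Related Work

The closest work is [MMS23]. It builds on the discounted theory of [BT96] and on the view of policy-based methods as approximate policy iteration in [CM22].

For average-reward mirror descent, Arda and Eryilmaz [AE26] recently proved linear last-iterate convergence to an error floor of $2(\bar\chi+1)\delta$. Here $\bar\chi$ bounds the ratios between the stationary probabilities of an optimal policy and those of the iterates. This coefficient is not bounded in terms of the mixing time. The guarantees based on mixing in [EKM09, AY+19, LYAS21] come from online learning. They concern average performance and use all past value estimates.

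For the Boltzmann rule in discounted problems, [PP02] proves convergence when the improvement map is sufficiently smooth, and [AL17] exhibits multiple fixed points and unstable learning. The error of Boltzmann value iteration is bounded in [P+19].

Exact average-reward policy iteration behaves like a discounted method when one state is reached quickly under all policies [AG13]. Bounded mixing time does not provide such a state. Lower bounds such as [ZY26] concern the time needed by a convergent method, whereas ours concerns a loss that never disappears.

We know of no earlier bound for the softmax update that depends only on the mixing time and the number of actions, and of no earlier non-elementary lower bound on its error.

## 2 Model and Preliminaries

### 2.1 Average Reward Formulation

An MDP has a finite state space $\mathcal S$, an action space $\mathcal A$ of size $m\ge2$, a kernel $P$ and rewards $r(s,a)\in[0,1]$. Policies are stationary and may be randomized. A policy $\mu$ has kernel $P_\mu$ and reward vector $r_\mu$. We write

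$$
P_af(s)=\sum_{s'}P(s'|s,a)f(s'),\qquad \mathsf T_\mu h=r_\mu+P_\mu h,\qquad \mathsf Th=\max_\mu \mathsf T_\mu h .
$$

All MDPs below are unichain. The average reward $J_\mu$ and the relative value function $h_\mu$ solve $J_\mu+h_\mu=\mathsf T_\mu h_\mu$, and $h_\mu$ is unique up to a constant. Set $Q_\mu(s,a)=r(s,a)-J_\mu+P_ah_\mu(s)$. There are a vector $h^*$ and a deterministic optimal policy $\mu^*$ with $J^*+h^*=\mathsf Th^*=\mathsf T_{\mu^*}h^*$ [Put94, Section 8.4].

Let $\operatorname{sp}(f)=\max f-\min f$. Let $\exp_j$ be the $j$-fold iterate of $\exp$, put $\operatorname{Tow}(j)=\exp_j(0)$, and let $\log^*x$ be the least $j$ with $\operatorname{Tow}(j)\ge x$.

### 2.2 Relationship to Approximate Policy Iteration

Throughout, put
$$\eta=\frac{\log m}{\beta}+2\delta .$$

**Lemma 2.1.** *Let $q,\hat q\in\mathbb R^m$ satisfy $\|q-\hat q\|_\infty\le\delta$, and let $p(a)\propto e^{\beta\hat q(a)}$. Then*

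$$
\sum_ap(a)q(a)\ge\max q-\eta,\tag{2}
$$
$$
p(a)\ge\exp\big(-\beta(\max q-q(a)+\eta)\big)\quad\text{for every }a.\tag{3}
$$

*Proof.* The quantity $\beta\sum_a p(a)\hat q(a)$ equals $\log\sum_a e^{\beta\hat q(a)}$ minus the entropy of $p$, so it is at least $\beta\max\hat q-\log m$. Also $p(a)\ge m^{-1}e^{-\beta(\max\hat q-\hat q(a))}$. Replacing $\hat q$ by $q$ costs $2\delta$ in each inequality. ∎

Inequality (2) is the property used in [CM22, MMS23]. Our analysis also uses (3), which says that a nearly greedy action is never abandoned.

## 3 Softmax Policy Iteration for Average Reward

**Assumption 3.1.** There is an integer $\tau\ge1$ such that every deterministic policy $\mu$ has a stationary distribution $\pi_\mu$ with $\max_s\|P_\mu^\tau(s,\cdot)-\pi_\mu\|_{\rm TV}\le1/4$.

This assumption makes the MDP unichain. It allows transient states, and the recurrent class may depend on the policy. We use it through the following lemma.

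Put $H=4\tau$. Say that $f:\mathcal S\to\mathbb R$ has *drift at most* $c\ge0$ if $P_\nu f\le f+c$ for some policy $\nu$.

**Lemma 3.2.** *Under Assumption 3.1, let $f$ and $f'$ have drifts at most $c$ and $c'$.*

*(a) From every state, every policy reaches $\{f\le\min f+Hc\}$ in expected time at most $H$.*

*(b) Some state satisfies both $f\le\min f+Hc$ and $f'\le\min f'+Hc'$.*

*(c) For every function $u$ and policy $\nu$, $\operatorname{sp}(u)\le H\operatorname{sp}(P_\nu u-u)$.*

All remaining proofs are in the appendix.

### 3.1 The Algorithm

**Algorithm 1 (softmax policy iteration).** Start from any policy $\mu_0$. For $k=0,1,2,\dots$:

1. Obtain $Q_k$ with $\|Q_k-Q_{\mu_k}\|_\infty\le\delta$.
2. Set $\mu_{k+1}(a|s)\propto\exp(\beta Q_k(s,a))$.

The evaluation errors may be adversarial. The evaluated reward contains no entropy bonus.

### 3.2 Performance Bounds for Softmax Policy Iteration

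**Theorem 3.3.** *Let $D(\tau)=(4\tau+1)\lceil\log_2(48\tau)\rceil+20\tau+2$. Under Assumption 3.1, the iterates of Algorithm 1 satisfy, for every $k$,*

$$
J^*-J_{\mu_k}\le\underbrace{(2-k\eta)_+}_{\text{transient error}}+\underbrace{\frac1\beta\exp_{D(\tau)}\big(\log m+2\beta\delta\big)}_{\text{persistent error}} .
$$

**Theorem 3.4.** *There is an absolute constant $C_0$ such that, for every sufficiently large $\beta$, some MDP has the following properties.*

*(a) It has two actions, at most $C_0\log^*\beta$ states, rewards in $[0,1]$ and positive transition probabilities.*

*(b) Every policy has mixing time at most $C_0\log^*\beta$.*

*(c) Algorithm 1 with $\delta=0$ and uniform $\mu_0$ satisfies $J^*-J_{\mu_k}\ge1/70$ for all $k\ge1$.*

**Interpretation of the bounds.** Fix $\tau$ and $m$, and suppose $\delta\le1/\beta$. By Theorem 3.3, the loss is $O(1/\beta)$ after $O(\beta)$ iterations, regardless of the number of states and of $\gamma$. By Theorem 3.4, the inverse temperature at which the worst-case loss first becomes small is a tower of height $\Omega(\tau)$. The MDP in Theorem 3.4 satisfies all the assumptions of [MMS23].

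On a particular MDP, (1) may be numerically better than Theorem 3.3. The point of the theorem is its uniformity over MDPs.

## 4 Application to Reinforcement Learning

### 4.1 Performance Bounds for RL Algorithms

Theorem 3.3 holds along every sample path, so it applies to any critic with a high-probability uniform error bound.

**Corollary 4.1 (random evaluation errors).** *Under Assumption 3.1, let $\beta=1/\delta$, and suppose that each evaluation has error greater than $\delta$ with probability at most $p$. For each $k\ge\lceil1/\delta\rceil$, with probability at least $1-\lceil1/\delta\rceil p$,*
$$J^*-J_{\mu_k}\le\delta\,\exp_{D(\tau)}(2+\log m).$$

Tuning the temperature cannot remove the tower. Define
$$
\mathcal L(\tau,\delta)=\inf_{\beta>0}\ \sup\ \limsup_{k\to\infty}\,(J^*-J_{\mu_k}),
$$
where the supremum is over two-action MDPs satisfying Assumption 3.1 and over all runs of Algorithm 1.

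**Corollary 4.2 (tuned softmax update).** *There is an absolute constant $c_0>0$ such that, for all large $\tau$ and all $\delta>0$ sufficiently small in terms of $\tau$,*
$$
\operatorname{Tow}(\lfloor c_0\tau\rfloor)\,\delta\ \le\ \mathcal L(\tau,\delta)\ \le\ \operatorname{Tow}(D(\tau)+2)\,\delta .
$$

The other memoryless rule studied in [MMS23] has no linear bound of this kind.

**Proposition 4.3 ($\varepsilon$-greedy update).** *With two actions, replace Step 2 by the rule that plays a maximizer of $Q_k(s,\cdot)$ with probability $1-p$ and the other action with probability $p$. For every $p\in[0,1/2]$ and $\delta\in(0,1]$, there is an MDP with $\tau=2$ and a run that loses at least $\sqrt\delta/6$ at every iteration.*

### 4.2 Comparison with [AY+19, LYAS21]

These papers assume that distributions contract at every step, which is stronger than Assumption 3.1. In particular, the uniform mixing assumption of [LYAS21] implies a condition of the following form.

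**Theorem 4.4.** *Suppose that, for an integer $\tau_1\ge1$,*
$$\sum_{s'}\min\{P(s'|s,a),P(s'|u,a')\}\ge1/\tau_1\qquad\text{for all }s\ne u\text{ and all }a,a'.$$
*Then, for an absolute constant $C_1$, Algorithm 1 satisfies*
$$
J^*-J_{\mu_k}\le(2-k\eta)_++\frac1\beta\exp\big(C_1\tau_1^4(\log m+2\beta\delta)\big).
$$

The tower therefore requires chains that need many steps before their distributions overlap substantially. We do not claim that the exponent $\tau_1^4$ is sharp.

## 5 Conclusions

For the softmax update, the mixing time can replace the smallest stationary probability. The resulting loss is linear in the evaluation error, which the $\varepsilon$-greedy update cannot achieve. The best constant is a tower whose height lies between $\Omega(\tau)$ and $O(\tau\log\tau)$. The logarithmic gap in the height remains open.

## 6 Appendix

### 6.1 Discussion on Assumption 3.1: Proof of Lemma 3.2

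The proof applies the elementary direction of the relation between mixing and hitting large sets [PS15] to a policy spliced from two others. Part (c) is a version of the standard bound $\operatorname{sp}(h)=O(\tau)$; see [WWY22].

Call a set $U$ *unavoidable* if every policy reaches it from every state in expected time at most $H$. We claim that, for every $U$, either $U$ or $U^c$ is unavoidable.

If $U$ is not unavoidable, a deterministic policy witnesses this. Indeed, some policy has expected discounted time before hitting $U$ greater than $H$, for a discount factor close enough to $1$, and discounted MDPs have deterministic optimal policies.

Suppose that neither set is unavoidable. Use the witness for $U$ on $U^c$ and the witness for $U^c$ on $U$. The resulting deterministic policy witnesses both failures. However, one of the two sets has stationary mass at least $1/2$ under this policy. That set is hit within $\tau$ steps with probability at least $1/4$ from every state, and hence in expected time at most $4\tau$. This contradiction proves the claim.

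Now let $U_f=\{f\le\min f+Hc\}$, with $P_\nu f\le f+c$. Run $\nu$ from a minimizer of $f$ until it hits a given unavoidable set. By optional stopping, the expected final value of $f$ is at most $\min f+Hc$. Thus $U_f$ meets every unavoidable set. In particular, $U_f^c$ is not unavoidable, so $U_f$ is. This proves (a). The set $U_f$ also meets the unavoidable set $U_{f'}$, which proves (b).

For (c), apply (b) to $u$ and $-u$, with $c=\max(P_\nu u-u)\ge0$ and $c'=-\min(P_\nu u-u)\ge0$. ∎

### 6.2 Proof of Theorem 3.3

The proof has three parts.

1. If the average reward barely improves for $O(\tau)$ iterations, then some state's relative value barely changes during all of them.
2. Such a state forces $\operatorname{sp}(h^*-h_{\mu_k})$ to contract.
3. A potential function combines the two kinds of progress.

Write $J_k,P_k,h_k$ for $J_{\mu_k},P_{\mu_k},h_{\mu_k}$, and set
$$
q_k(s,a)=r(s,a)+P_ah_k(s),\qquad e_k=h_{k+1}-h_k,\qquad c_k=J_{k+1}-J_k+\eta .
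$$
Choose the additive constants in $h_1,h_2,\dots$ successively so that $\min e_k=0$. Then $h_k$ is nondecreasing in $k$.

The Bellman equation of $\mu_{k+1}$ and (2) give
$$\mathsf Th_k+P_{k+1}e_k\le h_{k+1}+J_{k+1}+\eta .$$
Since $e_k\ge0$ and $\mathsf Th_k\ge h_k+J_k$, it follows that

$$
\mathsf Th_k\le h_{k+1}+J_{k+1}+\eta,\qquad P_{k+1}e_k\le e_k+c_k.\tag{4}
$$

Evaluating the second inequality at a zero of $e_k$ shows that $c_k\ge0$. Define
$$
\Gamma_k=\sum_{l=k}^{k+16H-1}c_l,\qquad \xi_k=\min_s\,(h_{k+12H}-h_k)(s).
$$

#### 6.2.1 A state whose value barely changes

**Lemma 6.1.** *With $n=(H+1)\lceil\log_2(12H)\rceil$, we have $4\beta\xi_k\le\exp_n\big(4\beta(\Gamma_k+\eta)\big)$.*

*Proof.* A *window* is an integer interval $W=[i,j)\subseteq[k,k+16H)$. Put
$$
E_W=\sum_{l\in W}e_l=h_j-h_i,\qquad Y_W=E_W+\Gamma_k+\eta .
$$
Fix a state $s$, and let $a$ maximize $q_i(s,\cdot)$. Then $q_i(s,a)\ge h_i(s)+J_i$. For $l\in W$, (4) gives

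$$
\mathsf Th_l(s)-q_i(s,a)\le(h_{l+1}-h_i)(s)+J_{l+1}-J_i+\eta\le E_W(s)+\Gamma_k.\tag{5}
$$

Since $q_l\ge q_i$, inequality (3) yields $\mu_{l+1}(a|s)\ge e^{-\beta Y_W(s)}$ for every $l\in W$. Moreover, $e_l\ge0$ and (4) give
$$\mu_{l+1}(a|s)\,P_ae_l(s)\le e_l(s)+c_l .$$
Dividing by $\mu_{l+1}(a|s)$ and summing over $l\in W$, we obtain

$$
P_aE_W(s)\le Y_W(s)\,e^{\beta Y_W(s)}.\tag{6}
$$

Let $Z_W=4\beta Y_W$. By (6), at the state $s$,
$$P_aZ_W\le2Z_We^{Z_W/4}\le e^{Z_W},$$
where we used $e^{3z/4}\ge(3e/4)z\ge2z$.

We now use the generalized logarithm of [CO84], defined by $\varphi(x)=x$ on $[0,1]$ and $\varphi(x)=1+\varphi(\log x)$ for $x>1$. Its derivative equals $1$ on $[0,1]$ and $\varphi'(\log x)/x$ afterwards, so it is positive, continuous and nonincreasing. Thus $\varphi$ is increasing and concave, and $\varphi(e^x)=\varphi(x)+1$ for $x\ge0$.

By Jensen's inequality, $P_a\varphi(Z_W)(s)\le\varphi(Z_W(s))+1$. As $s$ was arbitrary, $\varphi(Z_W)$ has drift at most $1$.

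Let $W,W'$ be adjacent windows with $\min Z_W\le z$ and $\min Z_{W'}\le z$. Lemma 3.2(b), applied to $\varphi(Z_W)$ and $\varphi(Z_{W'})$, gives a state at which both $Z_W$ and $Z_{W'}$ are at most $\exp_H(z)$. Since $Z_{W\cup W'}\le Z_W+Z_{W'}$,
$$
\min Z_{W\cup W'}\le2\exp_H(z)\le\exp_{H+1}(z).
$$
A window of length one has $\min Z_W=4\beta(\Gamma_k+\eta)$. The window $[k,k+12H)$ is obtained after $\lceil\log_2(12H)\rceil$ rounds of merging. ∎

#### 6.2.2 Contraction

Let $g_k=J^*-J_k$, $v_k=h^*-h_k$ and $d_k=\operatorname{sp}(v_k)$. Write $\overline v_k$ and $\underline v_k$ for the maximum and minimum of $v_k$. The sequence $v_k$ is nonincreasing, and $g_{k+1}\le g_k+\eta$.

**Lemma 6.2.** *We have $d_0\le2H$, $d_{k+1}\le H(d_k+\eta)$, and*
$$
3d_{k+4H}+8Hg_k\le d_k+4\xi_k+16H\Gamma_k+18H^2\eta.\tag{7}
$$

*Proof.* By Lemma 3.2(c), both $h^*$ and $h_0$ have span at most $H$. This gives the first claim.

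The Bellman equations give

$$
P_lv_l-v_l=\mathsf T_{\mu_l}h^*-h^*-J_l\le g_l.\tag{8}
$$

By (2),
$$\mathsf T_{\mu_{k+1}}h^*\ge\mathsf Th_k-\eta+\underline v_k\ge\mathsf Th^*-d_k-\eta .$$
Thus $P_{k+1}v_{k+1}-v_{k+1}$ has span at most $d_k+\eta$. Lemma 3.2(c) gives the second claim.

For (7), the first inequality in (4) and $\mathsf T\ge\mathsf T_{\mu^*}$ imply

$$
v_{l+1}\le P_{\mu^*}v_l-g_{l+1}+\eta.\tag{9}
$$

Put $t=4H$, and let $(s_j)$ be the chain of $\mu^*$ from an arbitrary state. Let $\zeta$ be the smaller of $t$ and the hitting time of $U=\{v_l\le\underline v_l+Hg_l\}$. By (8) and Lemma 3.2(a), that hitting time has mean at most $H$. Hence $\mathbb E\zeta\le H$ and $\Pr(s_\zeta\notin U)\le1/4$.

By (9), the process $v_{l+t-j}(s_j)+j\eta$, $0\le j\le t$, is a submartingale. Stop it at $\zeta$ and use $v_{l+t-\zeta}\le v_l$. This gives

$$
\overline v_{l+t}\le\underline v_l+\tfrac14d_l+H(g_l+\eta).\tag{10}
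$$

Apply (10) at $l=k+t$ and then at $l=k$. Since $\underline v_{k+t}=\overline v_{k+t}-d_{k+t}$ and $g_{k+t}\le g_k+t\eta$,
$$
\overline v_{k+2t}\le\underline v_k+\tfrac14d_k-\tfrac34d_{k+t}+2Hg_k+H(t+2)\eta .
$$
For $k<l\le k+16H$ we have $g_l-\eta\ge g_k-\Gamma_k$. Therefore (9) gives
$$\overline v_{k+3t}\le\overline v_{k+2t}-t(g_k-\Gamma_k).$$
Finally, the state attaining $\xi_k$ shows that $\overline v_{k+3t}\ge\underline v_k-\xi_k$.

Combine these three inequalities and multiply by $4$. Since $H\ge4$, we have $4H(4H+2)\le18H^2$, and (7) follows. ∎

#### 6.2.3 The potential

**Lemma 6.3.** *Let $\bar\xi\ge0$ be such that $\xi_k\le\bar\xi$ whenever $\Gamma_k\le66H^3\eta$. Put $B=4\bar\xi+1060H^4\eta$. Then $g_k\le(2-k\eta)_++2B$ for all $k$.*

*Proof.* Define
$$\Psi_k=g_k+8H\eta\log_2(2+d_k/\eta).$$
By Lemma 6.2, $2+d_k/\eta$ grows by a factor of at most $H$ per iteration. The second term of $\Psi$ therefore grows by at most $8H\eta\log_2H\le4H^2\eta$ per iteration. In particular, $\Psi_{k+1}\le\Psi_k+5H^2\eta$. There are three cases.

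- **$\Gamma_k>66H^3\eta$.** Since $g_{k+16H}=g_k-\Gamma_k+16H\eta$,
$$\Psi_{k+16H}-\Psi_k\le(-66H^3+16H+64H^3)\eta\le-16H\eta .$$

- **$\Gamma_k\le66H^3\eta$ and $d_k\ge3B$.** Inequality (7) gives $3d_{k+4H}+8Hg_k\le d_k+B$, so $d_{k+4H}\le\frac49d_k$. Since $d_k\ge18\eta$, the argument of the logarithm is at least halved. Hence
$$\Psi_{k+4H}-\Psi_k\le4H\eta-8H\eta=-4H\eta .$$

- **$\Gamma_k\le66H^3\eta$ and $d_k<3B$.** The same inequality gives $g_k\le B/8$. With $u=B/\eta\ge1060H^4$, we have $\log_2(2+3u)\le\sqrt u$ and $8H\le\sqrt u/2$. Hence $\Psi_k\le B$.

Define checkpoints, starting at $0$, by advancing $16H$, $4H$ or $1$ iterations in the three cases respectively. By induction, every checkpoint $j$ satisfies
$$\Psi_j\le\max\{\Psi_0-j\eta,\ B+5H^2\eta\}.$$
Every $k$ is at most $16H$ iterations past a checkpoint, and $g$ grows by at most $\eta$ per iteration. So
$$
g_k\le\max\{\Psi_0-k\eta+32H\eta,\ B+5H^2\eta+16H\eta\}.
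$$
Using $\log_2(2+2x)\le1+2\sqrt x$ and the AM–GM inequality,
$$\Psi_0\le1+8H\eta+2\sqrt{64H^3\eta}\le2+65H^3\eta .$$
The claim follows from $B\ge1060H^4\eta$. ∎

By Lemma 6.1, we may take $4\beta\bar\xi=\exp_n\big(4(66H^3+1)\beta\eta\big)$. For $H\ge4$ we have $4(66H^3+1)\le2120H^4\le2^{5H}$. Also $\exp_j(x)\ge2^jx$. Therefore
$$
2\beta B\le3\exp_{n+5H}(\beta\eta)\le\exp_{n+5H+2}(\beta\eta).
$$
Since $n+5H+2=D(\tau)$ and $\beta\eta=\log m+2\beta\delta$, Theorem 3.3 follows. ∎

### 6.3 Proof of Theorem 3.4

We first use rewards in $[-9,1]$ and allow zero transition probabilities. All $O(\cdot)$ and $o(\cdot)$ terms refer to $\beta\to\infty$ and are uniform over the policies considered.

The main component is a corridor whose exits offer bonuses that grow as a tower. When the two destinations of the corridor are nearly tied, the softmax policy exits almost surely but collects a bonus of only $O(1/\beta)$. The corridor thus breaks a tie decisively with almost no gain in reward. Five corridors then pass a tie around a cycle forever.

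#### 6.3.1 Construction

Let $X=4\log\beta$. Put
$$x_1=\dots=x_{14}=0,\qquad x_{l+1}=\min\{e^{x_l},X\}\quad(l\ge14).$$
Let $L$ be the first index with $x_L=X$, and let $M=\beta L$. Then $L=\log^*\beta+O(1)$ and $2^L=\beta^{o(1)}$.

For each $i\in\mathbb Z_5$ there is a block with states $u_{i,1},\dots,u_{i,L+1}$ and $w_{i,2},\dots,w_{i,L+1}$.

- At $u_{i,l}$ with $l\le L$, the action *continue* moves to $u_{i,l+1}$ with reward $0$. The action *leave* moves to $w_{i,l+1}$ with reward $x_l/\beta$.
- At $w_{i,l}$ with $l\le L$, both actions move to $w_{i,l+1}$ with reward $0$.
- At the waiting state $u_{i,L+1}$, both actions move to $u_{i-1,1}$ with probability $1/L$ and otherwise stay. The *normal* action has reward $1$. The *spare* action has a reward in $[-9,-1]$.
- At the waiting state $w_{i,L+1}$, both actions move to $u_{i+2,1}$ with probability $1/L$ and otherwise stay. The normal action has reward $0$. The spare action has a reward in $[-6,-2]$.

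The spare rewards serve only to start the cycle from the uniform policy, and are fixed in Section 6.3.4. Always continuing and using normal actions earns $1/2$, so $J^*\ge1/2$.

**Mixing.** Fix any policy. Assign to each block a successor, $i-1$ or $i+2$, that is chosen with probability at least $1/2$ from $u_{i,1}$. No sum of one or two elements of $\{-1,2\}$ vanishes modulo $5$. The successor map therefore has no cycle shorter than three, and so has exactly one cycle.

Choose a block on that cycle. Let $w^*$ be a waiting state of this block that is reached from its entrance with probability at least $1/2$.

A wait ends within $L$ steps with probability at least $1/2$. From any state, the chain thus reaches an entrance within $2L$ steps with probability at least $1/2$. It then needs at most four moves to a successor block, each of which occurs within $2L$ steps with probability at least $1/4$. Hence it reaches $w^*$ by time $11L$ with probability at least $2^{-10}$. It then remains there until time $11L$ with probability at least $(1-1/L)^{11L}\ge4^{-11}$. Therefore

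$$
P_\mu^{11L}(s,w^*)\ge2^{-32}\quad\text{for all }s,\tag{11}
$$

and every policy has mixing time $O(L)$.

#### 6.3.2 One corridor

Fix a policy $\mu$, and let $p_{i,l}$ be its probability of leaving at $u_{i,l}$. Define
$$
y_i=\beta h_\mu(u_{i,1}),\qquad A_i=Mr_\mu(u_{i,L+1}),\qquad B_i=Mr_\mu(w_{i,L+1}),
$$
and
$$
z_i=A_i-B_i+y_{i-1}-y_{i+2},\qquad V_{i,L+1}=z_i,\qquad V_{i,l}=p_{i,l}x_l+(1-p_{i,l})V_{i,l+1}.\tag{12}
$$

Solving the Bellman equation backwards through a block gives $V_{i,l}=\beta\big(h_\mu(u_{i,l})-h_\mu(w_{i,l})\big)$ for $l\ge2$. The remaining Bellman equations are

$$
y_i=V_{i,1}+B_i+y_{i+2}-2MJ_\mu.\tag{13}
$$

With $\sigma(x)=1/(1+e^{-x})$, the exact softmax update is

$$
p'_{i,l}=\sigma(x_l-V_{i,l+1}).\tag{14}
$$

After the update, each spare action has probability at most $e^{-2\beta}<\beta^{-3}$.

Let $\Pi_{i,l}=\prod_{j=l}^L(1-p_{i,j})$ be the probability of passing through the rest of the corridor. Then
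$$V_{i,l}=\Pi_{i,l}z_i+S_{i,l},$$
where $S_{i,l}\in[0,(1-\Pi_{i,l})X]$ is the expected bonus $x_j$ collected from position $l$ onward. Call block $i$

- *open* if $\Pi_{i,1}\ge1-\beta^{-3}$;
- *shut* if $\Pi_{i,2}\le\beta^{-3}$ and $S_{i,2}\le1/2$;
- *mixed* if $\beta^{-1/2}\le\Pi_{i,1}\le1-\beta^{-1/2}$.

**Lemma 6.4.** *For large $\beta$ the following hold, with the defining inequalities of each conclusion strict.*

*(a) If $V_{i,l}\ge\sqrt\beta$ for all $l\ge2$, then block $i$ is open after the update.*

*(b) If $V_{i,l}\le1$ for all $l\ge2$, then it is shut after the update.*

*(c) If $z_i\ge X$ and $V_{i,2}\le\frac14\log\beta$, then it is mixed after the update.*

*Proof.* We omit the index $i$.

(a) By (14), $1-\Pi'_1\le Le^{X-\sqrt\beta}<\beta^{-3}$.

(b) Here $1-p'_l\le\sigma(1-x_l)\le\min\{3/4,e^{1-x_l}\}$. Taking $l=L$ gives $\Pi'_2\le e\beta^{-4}<\beta^{-3}$.

Let $R_l=\prod_{j=2}^{l-1}(1-p'_j)\le(3/4)^{l-2}$. Since $x_{l+1}\le e^{x_l}$, we have $R_{l+1}x_{l+1}\le eR_l$. Thus
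$$
S'_2\le\sum_{l=14}^{L-1}R_{l+1}x_{l+1}\le4e(3/4)^{12}<1/2 .
$$

(c) The value $V_{l+1}$ is an average of numbers that are all at least $x_l$. So $p'_l\le1/2$, and $\Pi'_1\ge2^{-L}>\beta^{-1/2}$. Also
$$1-\Pi'_1\ge p'_1=\sigma(-V_2)\ge\tfrac12\beta^{-1/4}>\beta^{-1/2}.\qquad∎$$

#### 6.3.3 The cycle

For $j\in\mathbb Z_5$, let $\mathcal K_j$ be the compact set of policies in which block $j$ is shut, block $j-1$ is mixed, the other three blocks are open, and each spare action has probability at most $\beta^{-3}$.

**Lemma 6.5.** *For large $\beta$, the update maps $\mathcal K_j$ into the interior of $\mathcal K_{j+1}$. Every $\mu\in\mathcal K_j$ has $J_\mu=1/3+o(1)$.*

*Proof.* Only the ranges of the spare rewards are used, so we may take $j=0$.

By (11) and Lemma 3.2(c), $\operatorname{sp}(h_\mu)=O(L)$. Hence $z_i=O(M)$. Since $M\beta^{-3}=o(1)$, we have:

- $A_i=M+o(1)$ and $B_i=o(1)$ for all $i$;
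- $V_{i,l}=z_i+o(1)$ for all $l$ in the open blocks $i=1,2,3$;
- $V_{0,2}$ and $V_{0,1}=(1-p_{0,1})V_{0,2}$ both lie in $[-o(1),\frac12+o(1)]$.

Put $\Delta=M-2MJ_\mu$. Equations (12) and (13) give
$$
y_i-y_{i-1}=\Delta-(z_i-V_{i,1})+o(1).
$$
For $i=1,2,3$ this difference is $\Delta+o(1)$. Equation (13) at $i=0$ then becomes
$$M-3\Delta=V_{0,1}+o(1).$$
So $\Delta=M/3+O(1)$ and $J_\mu=1/3+o(1)$.

Substitute these differences into $z_i=M+y_{i-1}-y_{i+2}+o(1)$. Up to $o(1)$, we obtain
$$
z_1=V_{0,1},\qquad z_3=z_4=M+2\Delta,\qquad z_2=V_{0,1}+z_4-V_{4,1},\qquad z_0=V_{4,1}.
$$
In particular, $z_3,z_4\ge M$. Block 4 is mixed, so
$$V_{4,l}\ge\beta^{-1/2}z_4\ge L\sqrt\beta\quad\text{for all }l,\qquad z_4-V_{4,1}\ge L\sqrt\beta-X .$$
Hence $z_0,z_2\ge2\sqrt\beta$.

Lemma 6.4(a) now applies to blocks 2, 3 and 4. Part (b) applies to block 1, where $|V_{1,l}|\le1$. Part (c) applies to block 0, where $|V_{0,2}|\le1$. The new policy therefore satisfies the inequalities defining $\mathcal K_1$ strictly. ∎

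#### 6.3.4 Initialization and positivity

For the uniform policy, prescribe
$$(z_0,z_1,z_2,z_3,z_4)=(-M,M,M,M,X).$$
Compute $V_{i,l}$ from the recursion in (12) with $p_{i,l}=1/2$. Then $|V_{i,l}|\le M$. Set
$$
B_i=-2M-V_{i,1}\in[-3M,-M],\qquad A_i=B_i+z_i\in[-4M,0].
$$
Under the uniform policy, these values are realized by the spare rewards $2A_i/M-1\in[-9,-1]$ and $2B_i/M\in[-6,-2]$. With these rewards, $y\equiv0$ and $J=-1$ solve (12) and (13). By uniqueness in the Bellman equation, the prescribed $z_i$ are the true ones.

We can now apply Lemma 6.4 to the uniform policy.

- In blocks 1, 2 and 3, $V_{i,l}\ge2^{-L}M\ge\sqrt\beta$.
- In block 0, $V_{0,l}\le X-2^{-L}M\le1$.
- In block 4, $z_4=X$ and $V_{4,2}\le2^{-13}X\le\frac14\log\beta$.

Thus $\mu_1$ lies in the interior of $\mathcal K_0$. By Lemma 6.5, every iterate from $\mu_1$ onward loses at least $1/6-o(1)>1/7$.

Next replace $P$ by $(1-\theta)P+\theta/|\mathcal S|$. All these MDPs are unichain, so the update and the average reward are jointly continuous in $(\theta,\mu)$. The sets $\mathcal K_j$ are compact and are mapped into interiors. For sufficiently small $\theta>0$, all the inclusions and the loss bound $1/7$ therefore persist. Inequality (11) persists with $2^{-33}$ in place of $2^{-32}$.

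Finally, replace $r$ by $(r+9)/10$ and $\beta$ by $10\beta$. The policies are unchanged, the rewards lie in $[0,1]$, and the loss is at least $1/70$. ∎

### 6.4 Proofs from Section 4

#### 6.4.1 Proof of Corollary 4.1

Let $k_0=\lceil1/\delta\rceil$, so that $k_0\eta\ge2$. With probability at least $1-k_0p$, the $k_0$ evaluations preceding $\mu_k$ are accurate. On this event, apply Theorem 3.3 to the run that starts at $\mu_{k-k_0}$ and is continued with exact evaluations from $\mu_k$ onward. ∎

#### 6.4.2 Proof of Corollary 4.2

The upper bound is Theorem 3.3 with $\beta=1/\delta$, since $2+\log2<e=\operatorname{Tow}(2)$.

For the lower bound, let $\mathcal M(b)$ be the unperturbed MDP of Section 6.3, with rewards in $[-9,1]$, built for inverse temperature $b\ge b_0$. Here $b_0$ is an absolute constant. Enlarging $C_0$ if necessary, its mixing time is at most $C_0\log^*b$.

The cycle of Lemma 6.5 persists at inverse temperature $\lambda b$, for any $\lambda\ge1$, if evaluation errors of size $1/b$ are allowed. Such errors can replace $V_{1,l+1}$ (for every $l$) and $V_{0,2}$ by $0$ in (14). This has the following effects.

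- In block 1, $1-p'_l=\sigma(-\lambda x_l)\le\sigma(1-x_l)$, so the block becomes shut.
- In block 0, $p'_1=1/2$ and $p'_l\le1/2$ for all $l$, so the block becomes mixed.
- In the other blocks, increasing $\lambda$ only lowers the leaving probabilities. It also lowers the probabilities of all spare actions.

Take $b=\operatorname{Tow}(\lfloor\tau/C_0\rfloor)$ and $\delta\le1/(10b)$. We consider three ranges of $\beta$.

- If $\beta<10b_0$, a one-state MDP with rewards $0$ and $1$ loses at least $\sigma(-10b_0)$.
- If $10b_0\le\beta\le10b$, the MDP $\mathcal M(\beta/10)$ with rewards $(r+9)/10$ loses at least $1/70$.
- If $\beta>10b$, use $\mathcal M(b)$ with rewards $\rho(r+9)/10$, where $\rho=10b/\min\{\beta,1/\delta\}\le1$. For $\beta\le1/\delta$ this reproduces the exact cycle. For $\beta>1/\delta$ it reproduces the cycle just described. The loss is at least $\rho/70\ge b\delta/7$.

In each range the loss is at least an absolute constant times $b\delta$. For large $\tau$, this exceeds $\operatorname{Tow}(\lfloor\tau/C_0\rfloor-1)\,\delta$. ∎

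#### 6.4.3 Proof of Proposition 4.3

If $p>\sqrt\delta/6$, use one state with rewards $0$ and $1$. Otherwise, let $\rho=\min\{1,\delta/(2p)\}\ge\sqrt\delta$, with $\rho=1$ when $p=0$.

Take $\mathcal S=\mathbb Z_3$. The action *back* has reward $\rho$ and moves from $s$ to $s-1$ with probability $1/2$. The action *forward* has reward $0$ and moves to $s+1$ with probability $1/2$. Otherwise the state is unchanged. Any two transition rows are within total variation distance $1/2$, so $\tau=2$ is valid. Also $J^*=\rho$.

Let $\nu_j$ be the policy that favors forward at state $j$ and back elsewhere, in each case with probability $1-p$. List the states as $j,j+1,j+2$ and put $h=\rho(0,1,2)$. With respect to $h$, the advantages of back over forward are $\rho(\frac32,0,\frac32)$. Moreover,
$$
\mathsf T_{\nu_j}h-h=\tfrac\rho2\,(1+3p,\ 1,\ 1-3p).
$$
Since $p\le1/6$, this gives $J_{\nu_j}\le3\rho/4$.

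The kernel $P_{\nu_j}$ contracts the span by a factor $1/2$, so $\operatorname{sp}(h_{\nu_j}-h)\le2\operatorname{sp}(\mathsf T_{\nu_j}h-h)=6p\rho$. The true advantages therefore differ from $\rho(\frac32,0,\frac32)$ by at most $3p\rho<2\delta$. An evaluation error of size $\delta$ can make forward strictly preferred at $j+1$ and back strictly preferred elsewhere. The next policy is then $\nu_{j+1}$. Starting from $\nu_0$, the loss is always at least $\rho/4$. ∎

#### 6.4.4 Proof of Theorem 4.4

Assumption 3.1 holds with $\tau=2\tau_1$, so $H=8\tau_1$. By Lemma 6.3, it suffices to improve Lemma 6.1 when $\Gamma_k\le66H^3\eta$. We keep the notation of that lemma.

We use the following merging rule. Let $W,W'$ be adjacent windows and let $y\ge\Gamma_k+\eta$. Suppose that
$$E_W(s),\quad P_\nu E_W(s),\quad E_{W'}(u),\quad P_{\nu'}E_{W'}(u)$$
are all at most $y$, for some states $s,u$ and policies $\nu,\nu'$. Then

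$$
\min Y_{W\cup W'}\le3\tau_1y.\tag{15}
$$

This is immediate if $s=u$. Otherwise, the two transition rows share mass at least $1/\tau_1$, which gives $\min(E_W+E_{W'})\le2\tau_1y$.

Apply (15), using (4) at zeros of the functions $e_l$. Every window of length at most two then has
$$\min Y_W\le y_*:=3\tau_1(66H^3+1)\eta .$$
Apply (15) again, now using (6). Every window of length at most four has
$$\min Y_W\le y_0:=3\tau_1y_*e^{\beta y_*}.$$

Longer windows need no further exponential. Let $W=[i,l)$ and $W^+=[i,l+1)$, and let $a$ maximize $q_i(s,\cdot)$. Inequality (5) for $W^+$ gives

$$
P_aE_W(s)=q_l(s,a)-q_i(s,a)\le Y_{W^+}(s).\tag{16}
$$

We claim that $\min Y_W\le(3\tau_1)^jy_0$ for every window of length at most $2^{j+1}+2$ contained in $[k,k+16H-j)$. The case $j=0$ was just proved.

For the inductive step, split a window of length at most $2^{j+2}+2$ into two parts of length at most $2^{j+1}+1$. Extending either part by one index to the right gives a window covered by the induction hypothesis. At a minimizer of $Y$ for each extended window, (16) and $E_W\le Y_{W^+}$ verify the hypotheses of (15). This proves the claim.

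Take $j=\lceil\log_2(6H)\rceil\le4H$. The claim then covers $[k,k+12H)$, so we may use
$$
\bar\xi=(3\tau_1)^{j+1}y_*e^{\beta y_*}.
$$
Here $\beta y_*=O(\tau_1^4\beta\eta)$ and $\beta\eta\ge\log2$. The constant $B$ of Lemma 6.3 thus satisfies $2\beta B\le\exp(C_1\tau_1^4\beta\eta)$, which proves the theorem. ∎
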